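# The Size of Exact Project&Lift Reformulations with One Coupling Constraint: an Edge-Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** The Approximated Projected Perspective Reformulation (AP²R) of Frangioni, Furini and Gentile obtains the perspective bound without perspective functions by translating each semi-continuous variable. It can lose that bound when constraints link the binary variables. We ask how large a reformulation must be in order to keep it. We consider $n$ semi-continuous variables with separable strictly convex quadratic costs, whose binaries range over the vertices of a 0/1 polytope and whose only other coupling is their sum. The bound must be matched exactly, for every value of the sum, at each node of a given family of branch-and-bound nodes. For almost all data the answer is governed by the number $R$ of edge directions of the polytope along which the relaxation switches while some exchanged variable is strictly between its bounds. A convex mixed-integer quadratic program with $O(n^2R)$ nonzeros suffices, apart from the linking constraints and $n$ times the logarithm of a condition number. Conversely, $R/\log_2(R+1)$ coefficients are necessary, even if arbitrary strictly convex functions of linear forms are allowed. On nondegenerate rational data with $O(n)$ bits per number, a cardinality constraint raises the worst-case size from $n$ to $n^2$, up to a logarithmic factor, and the constraints $u_i\le u_0$ raise it to $2^{\Theta(n)}$. The lower bounds count independent square roots, and do not apply to approximate reformulations.

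**Keywords** Mixed-Integer NonLinear Problems, Semi-continuous Variables, Perspective Reformulation, Extended Formulations

**Mathematics Subject Classification (2020)** 90C11 · 90C20 · 90C25

## 1 Introduction

Semi-continuous variables, which are either zero or confined to an interval, are a common source of nonconvexity in Mixed-Integer NonLinear Programs. In this paper we study a group of such variables that jointly meet a demand $d$, and whose on/off states obey combinatorial restrictions:

$$\min\ \textstyle\sum_{i\in N} f_i(p_i)+c_iu_i \tag{1}$$
$$p^i_{min}u_i\le p_i\le p^i_{max}u_i\qquad i\in N \tag{2}$$
$$\textstyle\sum_{i\in N}p_i=d \tag{3}$$
$$u\in U,\qquad u\in\{0,1\}^n. \tag{4}$$

Here $N=\{1,\dots,n\}$, $f_i(p)=a_ip^2+b_ip$ with $a_i>0$, and $\mathcal P_i=[p^i_{min},p^i_{max}]$ has positive length. The set $U$ is a polytope with 0/1 vertices, at least two of them, described by the *linking constraints*. We regard $d$ as a variable that a larger model may use in any way. Examples are a plant with several generators, a network arc with a choice of technologies, a sensor placement problem with a limit on the number of sensors, and a univariate piecewise-quadratic cost.

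The Perspective Reformulation (PR) [5,9] replaces $f_i(p_i)$ with $u_if_i(p_i/u_i)$. Since $U$ is integral, no convex relaxation valid for all $d$ is stronger (cf. [20]). The price is that one must handle conic constraints or infinitely many cuts.

When $U=[0,1]^n$ this price can be avoided. The Projected PR (P²R) of [10] eliminates $u_i$ and leaves a piecewise-quadratic function of $p_i$. Frangioni, Furini and Gentile [7] lift that function back through the translation $p_i=p^i_{int}u_i+q_i$, where typically $p^i_{int}=\sqrt{c_i/a_i}$. For $p^i_{min}\ge0$ the result, AP²R, is a convex Mixed-Integer Quadratic Program (MIQP) of the original size. It gives the PR bound for every $d$ and at every node of the enumeration tree. With linking constraints it is in general weaker. The paper [7] closes by raising the prospect of similar same-size reformulations in other settings.

Later work recovers part of the loss. One can solve the relaxation of the PR first and use its dual [8] or primal [21] solution to build an MIQP with the same bound. This guarantee holds at the root node and for one right-hand side. For permutation-invariant data, majorization describes the root envelope without perspective functions [12]. Cones can also be approximated by small linear systems [3]. In the other direction, [1] gives evidence that exact formulations of unit commitment need the perspective function. We are not aware of published lower bounds on size.

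Call a convex program *tight* at a node if its minimum is attained and equals the PR bound of that node for every feasible $d$. Tightness at all nodes is the analogue of the hereditary sharpness of Jeroslow and Lowe (see [19]). We ask: *how large must a tight reformulation without perspective functions be?*

The answer lies in the square root in $p^i_{int}$. Each edge direction of $U$ can contribute a square root of its own, and a tight reformulation needs a coefficient for nearly each of them. AP²R can keep the original size because the cube has only $n$ edge directions.

In Section 2 we describe the projected function and define the number $R$ of relevant edge directions. In Section 3 we construct, for nondegenerate data, a tight MIQP whose size is linear in $R$ up to a factor $n^2$ and the additive terms mentioned in the abstract (Theorem 1). We then prove, for almost all data, the lower bound $R/\log_2(R+1)$ (Theorem 2). It covers convex quadratic, polynomial and entire analytic constraints alike. Section 4 gives hard rational instances, treats cardinality, precedence and path constraints, and shows that replacing a single cone can cost exponentially many convex quadratic constraints and variables even when finitely many suffice. Two arithmetic lemmas are proved in the appendix.

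Several tools are borrowed. The dimension count in Lemma 4 is that of Shoup and Smolensky [18], which Lokam [14] applied to square roots of primes. A related argument with transcendence degrees bounds the size of linear formulations of generic polygons [6]. Edge directions play an algorithmic role in convex combinatorial optimization [16]. The halving steps of our construction are the sawtooth recursion of [22,2].

## 2 P²R under linking constraints

A *node* is a nonempty face $F$ of $U$. Fixing binary variables produces such faces, and $U$ itself is the root. The PR bound at $F$ is

$$z_F(d)=\min\Big\{\textstyle\sum_{i\in N}u_if_i(p_i/u_i)+c_iu_i\ :\ (2),\ (3),\ u\in F\Big\}, \tag{5}$$

with $0f_i(0/0)=0$. This is a closed convex function with compact domain. We study it through its conjugate $z_F^*$. For a price $y\in\mathbb R$ let

$$g_i(y)=\max\{\,yp-f_i(p)-c_i\ :\ p\in\mathcal P_i\,\}. \tag{6}$$

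The maximizer $\pi_i(y)$ is the projection of $(y-b_i)/(2a_i)$ onto $\mathcal P_i$. Hence $g_i$ has three pieces (affine, quadratic, affine), $g_i'=\pi_i$, and $\pi_i$ is Lipschitz with constant $1/(2a_i)$.

An *edge direction* of $U$ is a difference $\delta\in\{0,\pm1\}^n$ of two adjacent vertices. When counting directions we identify $\delta$ with $-\delta$. Let $s\le n$ be the largest size of the support of an edge direction, and put

$$G_\delta(y)=\delta^Tg(y),\qquad F(y)=\operatorname{argmax}\{\,u^Tg(y):u\in F\,\}.$$

The pair $(\delta,y)$ is an *exchange* of $F$ if $F(y)$ contains an edge of $U$ with direction $\delta$. In that case $G_\delta(y)=0$. The exchange is *curved* if $\pi_i(y)$ is interior to $\mathcal P_i$ for some $i\in\operatorname{supp}\delta$.

From now on we fix an arbitrary family $\mathcal F$ of nodes. We denote by $R$ the number of edge directions that occur in curved exchanges of nodes of $\mathcal F$.

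**Proposition 1** *For every node $F$,*
$$z_F^*(y)=\max\{\,u^Tg(y):u\in F\,\}, \tag{7}$$
*and $z_F$ is the convex envelope of $\min\{z_{\{v\}}: v\text{ a vertex of }F\}$. If $(\delta,y)$ is an exchange of $F$ and $G_\delta'(y)\ne0$, then $z_F$ is affine with slope $y$ on an interval of positive length.*

*Proof* Substituting $p_i=u_i\xi_i$ and maximizing over $\xi_i\in\mathcal P_i$ gives (7). The maximum is attained at a vertex, so $z_F^*=\max_vz_{\{v\}}^*$, which is the second claim. If $v$ and $v+\delta$ both lie in $F(y)$, then $v^T\pi(y)$ and $(v+\delta)^T\pi(y)$ are subgradients of $z_F^*$ at $y$. They differ by $G_\delta'(y)\neq0$, and $z_F(d)=yd-z_F^*(y)$ for every $d$ between them. □

*Example 1* Take $f_1=2p^2$, $c_1=8$ and $\mathcal P_1=[1,10]$, as in [7]. Add a second unit with $f_2=p^2$, $c_2=18$, $\mathcal P_2=[1,10]$, and the constraint $u_1+u_2\le1$. The root has the exchanges $(e_1,8)$ and $(e_2-e_1,4\sqrt5)$, and

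$$z_U(d)=\begin{cases}8d&0\le d\le2\\ 2d^2+8&2\le d\le\sqrt5\\ 4\sqrt5\,d-2&\sqrt5\le d\le2\sqrt5\\ d^2+18&2\sqrt5\le d\le10.\end{cases}$$

The node $u_1=0$ has the exchange $(e_2,6\sqrt2)$. AP²R translates by $\pi_1(8)=2$ and $\pi_2(6\sqrt2)=3\sqrt2$, and so ignores the direction $e_2-e_1$. At $u=(\frac12,\frac12)$, $p=(\frac{\sqrt5}2,\sqrt5)$ its objective is below $27.96$, whereas $z_U(p_1+p_2)=28$.

Our construction needs the following nondegeneracy condition.

**Property 1** For every edge direction $\delta$, $G_\delta(y)=0$ implies $G_\delta'(y)\ne0$.

This excludes, for instance, two identical units that can replace each other. Since $G_\delta$ has at most $2s+1$ pieces, under Property 1 its zero set $Z_\delta$ has at most $6s$ elements. The next lemma is proved in the appendix.

**Lemma 1** *Under Property 1 there is $\eta\in(0,1]$ such that distinct points of $\bigcup_\delta Z_\delta$ are at least $\eta$ apart, and*
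$$|G_\delta(y)|\ge\eta\min\{1,\operatorname{dist}(y,Z_\delta)\} \tag{8}$$
*for all edge directions $\delta$ and all $y$. If the data are rationals of at most $L$ bits each, one can take $\eta=2^{-O(sL)}$.*

We set $H=\max_i(p^i_{max}-p^i_{min})$ and $B=\max\{1,2H\max_ia_i\}$, and define the *condition number* $\kappa=2+sBH/\eta^2$. For rational data, $\log\kappa=O(sL)$.

For the lower bound we need the arithmetic of the prices. Let $\mathbb K$ be a subfield of $\mathbb R$. We call $y_1,\dots,y_r$ *independent radicals over $\mathbb K$* if $y_j=\beta_j+\gamma_j\sqrt{D_j}$ with $\beta_j,\gamma_j,D_j\in\mathbb K$ and $\gamma_j\ne0$, and no product $\prod_{j\in S}D_j$ with $S\ne\emptyset$ is a square in $\mathbb K$.

Let $\mathbb K_0$ be the field generated by the $b_i$ and the endpoints of the $\mathcal P_i$. The data are *generic* if the $2n$ numbers $a_i,c_i$ are algebraically independent over $\mathbb K_0$. Since $\mathbb K_0$ is countable, this holds for almost every $(a,c)$, whatever the other data are.

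**Proposition 2** *Generic data satisfy Property 1. For such data, the prices of curved exchanges with distinct directions are independent radicals over $\mathbb K_0(a,c)$.*

*Proof* The pieces of $G_\delta+\delta^Tc$ are polynomials of degree at most two over $\mathbb K_0(a)$. Their critical values lie in $\mathbb K_0(a)$ and $\delta^Tc$ does not. This gives Property 1.

Let $(\delta,y)$ be a curved exchange, and let $I\ne\emptyset$ be the set of $i\in\operatorname{supp}\delta$ with $\pi_i(y)$ interior to $\mathcal P_i$. Then $G_\delta(y)=0$ reads

$$A_2y^2+A_1y+A_0-\delta^Tc=0,\qquad A_2=\textstyle\sum_{i\in I}\delta_i/(4a_i)\ne0, \tag{9}$$

with $A_0,A_1,A_2\in\mathbb K_0(a)$. The discriminant $D_\delta=A_1^2-4A_0A_2+4A_2\,\delta^Tc$ has degree one in $c$, so it is a prime of the polynomial ring $\mathbb K_0(a)[c]$. Distinct directions are not parallel, so they give non-associate primes. By unique factorization, no nonempty product of these is a square in the field of fractions. □

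## 3 Project and Lift

### 3.1 An exact reformulation

AP²R uses one translation for each variable, and Example 1 suggests using one for each exchange. We first show how a single square can serve many translations.

For a finite set $T\subset\mathbb R$, let $C_T$ be the polyhedral cone in the variables $(u,p,q,\ell)$ generated by the $2|T|-1$ vectors

$$\Big(1,\ \frac{t+t'}2,\ \frac{t'-t}2,\ tt'\Big),\qquad t\le t'\text{ equal or consecutive in }T. \tag{10}$$

**Lemma 2** *Let $\xi\in\operatorname{conv}T$ and $\sigma=\operatorname{dist}(\xi,T)$. Then $(1,\xi,\sigma,\xi^2-\sigma^2)\in C_T$, and every point of $C_T$ satisfies*
$$\ell+2\sigma q-\sigma^2u\ \ge\ 2\xi p-\xi^2u. \tag{11}$$

*Proof* As $\xi$ moves from $t\in T$ to an adjacent midpoint, both $\sigma=|\xi-t|$ and $\xi^2-\sigma^2=2t\xi-t^2$ are affine in $\xi$. At the two ends the vector is a generator. This proves the first claim.

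On the generator (10), the left side of (11) minus the right side is
$$(\xi-t)(\xi-t')+\sigma(t'-t-\sigma).$$
If $t<\xi<t'$, then $\{\xi-t,\,t'-\xi\}=\{\sigma,\,t'-t-\sigma\}$ and the expression vanishes. Otherwise $(\xi-t)(\xi-t')\ge\sigma^2$, and it is nonnegative. □

Assume Property 1. Let $T_i$ consist of $p^i_{min}$, $p^i_{max}$, and the points $\pi_i(y)$ for all curved exchanges $(\delta,y)$ of nodes of $\mathcal F$ with $\delta_i\ne0$. Then $\pi_i(y)\in T_i$ also holds for the non-curved exchanges with $\delta_i\neq0$. Let $K=\lceil\log_2\kappa\rceil$. For each $i\in N$ we impose

$$(u_i,p_i,q_{i0},\ell_{i0})\in C_{T_i},\qquad (u_i,q_{i,k-1},q_{ik},\ell_{ik})\in C_{\{0,\,2^{-k}H\}}\quad k=1,\dots,K, \tag{12}$$

and define

$$h_i=a_i\Big(q_{iK}^2+\sum_{k=0}^K\ell_{ik}\Big)+b_ip_i+c_iu_i. \tag{13}$$

The *Exact* P²R (EP²R) is the MIQP that minimizes $\sum_ih_i$ subject to (3), (4) and (12). Note that (12) implies (2).

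**Theorem 1** *Assume Property 1. For binary $u$, EP²R has the same feasible $p$ as (1)–(4) and, after minimization over the auxiliary variables, the same cost. Its continuous relaxation is tight at every node of $\mathcal F$. It has $n$ quadratic terms, no new integer variables, and*
$$O\big(\mathrm{nz}(U)+s^2R+n\log\kappa\big)$$
*nonzero coefficients, where $\mathrm{nz}(U)$ counts those of the linking constraints.*

*Proof* Each of the $R$ directions has at most $6s$ prices, and each price contributes to at most $s$ of the sets $T_i$. Hence $\sum_i|T_i|\le2n+6s^2R$, which gives the size.

We next examine one block and drop the index $i$. Let $\rho=2^{-K-1}H$, so that (12) gives $0\le q_K\le\rho u$. For $\xi\in\mathcal P$ define
$$\sigma_0=\operatorname{dist}(\xi,T),\qquad \sigma_k=\operatorname{dist}(\sigma_{k-1},\{0,2^{-k}H\}).$$
By induction $\sigma_k\le\min\{\sigma_0,2^{-k-1}H\}$. Thus Lemma 2 applies to each cone in (12), and adding the $K+1$ inequalities (11) gives

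$$\textstyle\sum_k\ell_k+2\sigma_Kq_K-\sigma_K^2u\ \ge\ 2\xi p-\xi^2u. \tag{14}$$

For $u\in[0,1]$, the quantity
$$q_K^2-2\sigma_Kq_K+\sigma_K^2u=(q_K-\sigma_K)^2-(1-u)\sigma_K^2$$
is at least $-2\rho\sigma_0u$ by its first form, and at least $-\rho\sigma_0(1-u)$ by its second. Therefore

$$q_K^2+\textstyle\sum_k\ell_k\ \ge\ 2\xi p-\xi^2u-2\rho\operatorname{dist}(\xi,T)\min\{u,1-u\}. \tag{15}$$

If $u=0$, all variables of the block vanish. If $u=1$ and $p\in\mathcal P$, take $\xi=p$. Then (15) gives $h\ge f(p)+c$. By Lemma 2 the choice $q_k=\sigma_k$, $\ell_0=p^2-\sigma_0^2$, $\ell_k=\sigma_{k-1}^2-\sigma_k^2$ is feasible, and it gives equality. This proves the first claim.

The value of the relaxation at a node $F$ is attained, by compactness, and is convex in $d$. By the first claim and Proposition 1 it is at most $z_F(d)$. It remains to prove that, for $F\in\mathcal F$ and every $y$, each feasible point with $u\in F$ has cost at least $yd-z_F^*(y)$.

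Fix $y$ and a vertex $v$ of $F(y)$. Put $\xi_i=\pi_i(y)$ and $\varepsilon_i=\operatorname{dist}(\xi_i,T_i)$. Optimality of $\xi_i$ in (6), together with (2), gives $(f_i'(\xi_i)-y)(p_i-u_i\xi_i)\ge0$. Hence
$$a_i(2\xi_ip_i-\xi_i^2u_i)+b_ip_i+c_iu_i=u_i\big(f_i(\xi_i)+c_i\big)+f_i'(\xi_i)(p_i-u_i\xi_i)\ \ge\ yp_i-u_ig_i(y).$$
Since $\min\{u_i,1-u_i\}\le|u_i-v_i|$, (15) yields
$$h_i\ge yp_i-u_ig_i(y)-2\rho a_i\varepsilon_i|u_i-v_i|.$$

Write $u-v=\sum_\delta\mu_\delta\delta$ with $\mu\ge0$, where $\delta$ ranges over the edges of $F$ leaving $v$. Because $v$ is a vertex of the cube, these vectors agree in sign coordinate by coordinate. So $|u_i-v_i|=\sum_\delta\mu_\delta|\delta_i|$. Moreover $G_\delta(y)\le0$ for each of them, and $v^Tg(y)=z_F^*(y)$. Summing over $i$,

$$\sum_ih_i\ \ge\ yd-z_F^*(y)+\sum_\delta\mu_\delta\Big(|G_\delta(y)|-\rho\sum_{i\in\operatorname{supp}\delta}2a_i\varepsilon_i\Big). \tag{16}$$

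We claim that $2a_i\varepsilon_i\le(B/\eta)\min\{1,\operatorname{dist}(y,Z_\delta)\}$ for each such $\delta$ and each $i\in\operatorname{supp}\delta$. We always have $2a_i\varepsilon_i\le B$, which settles the case $Z_\delta=\emptyset$. Otherwise let $y_0$ be a point of $Z_\delta$ nearest to $y$. There are two cases.

a. If $v\in F(y_0)$, then also $v+\delta\in F(y_0)$, so $(\delta,y_0)$ is an exchange of $F$. Hence $\pi_i(y_0)\in T_i$, and $2a_i\varepsilon_i\le|y-y_0|$.

b. If $v\notin F(y_0)$, some edge $\delta'$ of $F$ leaving $v$ has $G_{\delta'}(y_0)>0\ge G_{\delta'}(y)$. So $G_{\delta'}$ has a zero between $y$ and $y_0$ that differs from $y_0$. By Lemma 1, $|y-y_0|\ge\eta$.

The claim follows in both cases. Combined with (8), it gives $2a_i\varepsilon_i\le B|G_\delta(y)|/\eta^2$. Our choice of $K$ ensures $\rho sB\le\eta^2$, so every bracket in (16) is nonnegative. □

In Example 1, with all faces as nodes, the translations are $T_1=\{1,2,\sqrt5,10\}$ and $T_2=\{1,3\sqrt2,2\sqrt5,10\}$. The proof remains valid if the sets $T_i$ are enlarged within $\mathcal P_i$. One may therefore use all zeros of all the $G_\delta$ without examining the nodes.

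### 3.2 A lower bound

A small program can have exponentially many faces, so counting the pieces of the functions $z_F$ says little about size. We use their slopes instead, and this works for a class much larger than quadratic programs.

A *faithfully convex program* has a vector of variables $x$, two of which are called $d$ and $\tau$, and finitely many constraints

$$\varphi_j(A_jx)+w_j^Tx\le\omega_j. \tag{17}$$

Each $\varphi_j$ is either absent, or finite and strictly convex on an open convex set, to which $A_jx$ is required to belong. The *value function* of the program is the minimum of $\tau$ for given $d$. Its *coefficients* are the nonzero entries of the $A_j$ and $w_j$. The functions $\varphi_j$ and the right-hand sides are arbitrary and are not counted. The program is tight at $F$ if $u$ is among its variables and, once $u\in F$ is imposed, the value function is attained and equals $z_F$.

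Any convex quadratic $x^TQx+w^Tx$ has the form (17) with $A=Q$. So the relaxation of EP²R, with its objective bounded by $\tau$, is faithfully convex. Every convex function that is analytic on the whole space, and in particular every convex polynomial, also has this form [17]. A program with at most $\nu$ variables and $\nu$ such constraints can thus be written with $O(\nu^3)$ coefficients, whatever the degrees are. The perspective function is not of this form.

**Lemma 3** *Suppose that the value function $z$ of a faithfully convex program is attained, and affine with slope $y$, on an interval of positive length. Let $W$ be the matrix whose rows are those of the $A_j$, the vectors $w_j^T$, and the unit vectors. Then, up to sign, $y$ is a ratio of two minors of $W$.*

*Proof* Let $x^0,x^1$ be optimal for two distinct values of $d$ in the interval. Their midpoint $\bar x$ is optimal for its own value $\bar d$. If constraint $j$ is active at $\bar x$, then by convexity it is active at $x^0$ and $x^1$. Strict convexity gives $A_jx^0=A_jx^1$, and then $w_j^Tx^0=w_j^Tx^1$. Thus $x^1-x^0$ belongs to
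$$V=\{\,v:\ A_jv=0,\ w_j^Tv=0\ \text{ for all }j\text{ active at }\bar x\,\},$$
and the coordinate $v_d$ does not vanish identically on $V$.

For $v\in V$ and small $|\epsilon|$ the point $\bar x+\epsilon v$ is feasible. Indeed, the active constraints keep their values, and the others are continuous near $\bar x$. Hence
$$\bar\tau+\epsilon v_\tau\ge z(\bar d+\epsilon v_d)=\bar\tau+\epsilon yv_d$$
for both signs of $\epsilon$. So $v_\tau=yv_d$ on $V$.

Take a maximal independent subset of the equations defining $V$ and add the equation $v_d=1$. Complete this to a nonsingular square system by setting suitable coordinates to zero. Its solution has $v_\tau=y$, and Cramer's rule concludes the proof. □

**Lemma 4** *Let $y_1,\dots,y_r$, $r\ge1$, be independent radicals over $\mathbb K$. Consider a faithfully convex program such that, for each $j$, adding suitable rational linear constraints makes the value function attained, and affine with slope $y_j$, on an interval of positive length. Then at least $r/\log_2(r+1)$ of its coefficients lie outside $\mathbb K$.*

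*Proof* Let $\vartheta_1,\dots,\vartheta_m$ be the coefficients outside $\mathbb K$, listed once for each position in which they occur. By Lemma 3, $y_j=P_j(\vartheta)/Q_j(\vartheta)$ with $Q_j(\vartheta)\ne0$, where $P_j$ and $Q_j$ are polynomials over $\mathbb K$ of degree at most one in each variable.

By Kummer theory [13, Ch. VI], independent radicals generate an extension of $\mathbb K$ of degree $2^r$. The $2^r$ products $\prod_{j\in S}y_j$ span this extension, so they are linearly independent over $\mathbb K$. Multiplying by $\prod_jQ_j(\vartheta)$, so are the numbers
$$\prod_{j\in S}P_j(\vartheta)\prod_{j\notin S}Q_j(\vartheta),\qquad S\subseteq\{1,\dots,r\}.$$
All of these lie in the span of the $(r+1)^m$ monomials in $\vartheta$ of degree at most $r$ in each variable. Hence $2^r\le(r+1)^m$. □

**Theorem 2** *Let the data be generic and $R\ge1$. Every faithfully convex program that is tight at all nodes of $\mathcal F$ has at least*
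$$R/\log_2(R+1)$$
*coefficients outside the field generated by the data.*

*Proof* Choose one curved exchange for each of the $R$ directions. By Propositions 1 and 2, their prices are independent radicals, and each is the slope of an affine piece of some $z_F$ with $F\in\mathcal F$. The condition $u\in F$ is a rational linear system, so Lemma 4 applies. □

Since $R<3^n$, Theorems 1 and 2 agree for generic data within a factor $O(n^3)$, apart from the additive terms $\mathrm{nz}(U)+n\log\kappa$. For bounded $s$ the factor is $O(\log n)$.

### 3.3 The role of the assumptions

Two restrictions in our question cannot be removed.

- *Exactness.* Take $T_i=\{p^i_{min},p^i_{max}\}$ and any $K$. With $\xi=p_i/u_i$, (15) shows that (12)–(13) underestimates the PR objective by at most $2^{-K}H^2\sum_ia_i$. So an accurate approximation needs only $O(\mathrm{nz}(U)+nK)$ nonzeros, in line with [3].

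- *One coupling constraint.* If two linear forms of $p$ are retained, a tight program may not exist at all. Take $f_1=f_2=p^2$, $\mathcal P_1=\mathcal P_2=[0,2]$, $c=(1,0)$ and $u_1+u_2=1$. Suppose that a faithfully convex program attains the PR bound for every $(p_1,p_2)$. Add the equation $d=p_1+\lambda p_2$, with $0<\lambda<\frac12$. The conjugate of the resulting value function is $\max\{g_1(y),g_2(\lambda y)\}$, which has a kink at $y=2/\sqrt{1-\lambda^2}$. By Lemma 3 this number is given, for each $\lambda$, by one of finitely many rational functions of $\lambda$. That is impossible, because $1-\lambda^2$ is not the square of a rational function.

## 4 Applications

The lower bound does not depend on transcendental data. To show this we use instances of the form

$$f_i(p)=p^2/\alpha_i,\qquad\mathcal P_i=[0,M\alpha_i],\qquad\alpha_i>0. \tag{18}$$

Here $g_i(y)=\alpha_i\psi(y)-c_i$, where $\psi(y)=\max\{yt-t^2:0\le t\le M\}$ is nondecreasing and equals $y^2/4$ on $[0,2M]$. Suppose that $\theta_\delta=\delta^Tc/\delta^T\alpha$ is defined and lies in $(0,M^2)$. Then $G_\delta$ has the single zero $2\sqrt{\theta_\delta}$. This zero is simple, and every $\pi_i$ is interior to $\mathcal P_i$ there. The next lemma is proved in the appendix.

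**Lemma 5** *There is an absolute integer constant $C$ with the following property. Let $X=2^{Cn}$, $M=6nX$ and $\alpha_i=2^i$. Let $\Delta$ be a nonempty set of nonzero, pairwise nonparallel vectors in $\{0,\pm1\}^n$. Then there are integers $r_i\in(2X,3X]$ such that, for $c_i=2^iM-r_i$,*

1. *$\theta_\delta\in(0,M^2)$ for every nonzero $\delta\in\{0,\pm1\}^n$;*
2. *at least $|\Delta|/6$ of the numbers $2\sqrt{\theta_\delta}$, $\delta\in\Delta$, form a family of independent radicals over $\mathbb Q$.*

**Corollary 1** *Let $U$ have $E$ edge directions, and let $\mathcal F$ consist of all its nonempty faces. For rational data of $L$ bits satisfying Property 1, there is a tight MIQP with $O(\mathrm{nz}(U)+s^2E+nsL)$ nonzeros. For some such data with $L=O(n)$, every tight faithfully convex program has $\Omega(E/\log(E+1))$ irrational coefficients.*

*Proof* The upper bound follows from Theorem 1 and Lemma 1. For the lower bound, apply Lemma 5 to the edge directions. An edge with direction $\delta$ is itself a node, and it has the exchange $(\delta,2\sqrt{\theta_\delta})$. Now use Proposition 1 and Lemma 4. □

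Thus, for linking constraints of polynomial size, reformulations of polynomial size that are tight at all faces exist for all nondegenerate rational data *if and only if the number of edge directions is polynomial*. When $U=\{u\in[0,1]^n:Au=b\}$, every face arises by fixing variables. The lower bounds in §4.1–§4.3 use only nodes of this kind.

### 4.1 Cardinality and multiple-choice constraints

Let $U=\{u\in[0,1]^n:\sum_iu_i\le k\}$ with $1\le k<n$. This is the constraint used in [7] to test the effect of linking on AP²R. The edge directions are among the $e_i$ and $e_i-e_j$, so under Property 1 EP²R has $O(n^2+nL)$ nonzeros. For matroid polytopes the same bound holds after adding $\mathrm{nz}(U)$.

For the converse, apply Lemma 5 to the vectors $\delta=e_i-e_j$ with $i>j$. Fix $k-1$ of the other variables to one and the rest to zero, which leaves the triangle $u_i+u_j\le1$. At $y=2\sqrt{\theta_\delta}$,
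$$g_j(y)=g_i(y)=r_i-\frac{2^i}{2^i-2^j}(r_i-r_j)>2X-2X=0.$$
So $(\delta,y)$ is an exchange of this node. By Lemma 4, the worst-case size over nondegenerate data of $O(n)$ bits lies between $\Omega(n^2/\log n)$ and $O(n^2)$.

The same lower bound holds for piecewise-quadratic costs, where $\sum_iu_i=1$ and the $\mathcal P_i$ are disjoint. Start from data in which each $f_i+c_i$ has minimum zero, attained in the interior of $\mathcal P_i$. Every $g_i-g_j$ then has a simple zero at $y=0$, which gives a curved exchange of the corresponding edge. This persists under small perturbations of $(a,c)$. For all generic data nearby, Theorem 2 applies with $R=\binom n2$.

### 4.2 Precedence constraints

Consider units $0,1,\dots,n$ with the constraints $u_i\le u_0$, so that no unit runs unless unit 0 does. Use (18) with
$$M=2,\qquad\alpha_i=2^i,\qquad c_0=2,\qquad c_i=2^i\quad(i\ge1).$$
The PR has size $O(n)$. Every edge direction can be taken nonnegative and has $\theta_\delta\in[1,2]$, so Property 1 holds and EP²R has size $2^{O(n)}$.

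**Corollary 2** *For this instance, every faithfully convex program that is tight at all nodes obtained by fixing variables to zero has $\Omega(2^n/n^2)$ irrational coefficients.*

*Proof* For $S\subseteq\{1,\dots,n\}$, fix $u_i=0$ for $i\notin S\cup\{0\}$, and let $m=1+\sum_{i\in S}2^i$. Where $\psi(y)>1$, all $g_i$ with $i\ge1$ are positive, and (7) becomes $\max\{0,\ m\psi(y)-(m+1)\}$. This has a kink at $y=2\sqrt{(m+1)/m}$, so the PR bound of the node has an affine piece with that slope.

Every odd prime below $2^{n+1}$ occurs as some $m$. In a nonempty product of the fractions $(m+1)/m$ over distinct odd primes, the largest of these primes has exponent $-1$. The corresponding slopes are therefore independent radicals over $\mathbb Q$. There are $\Theta(2^n/n)$ of them by Chebyshev's estimate [11], and Lemma 4 applies. □

In particular, such a formulation with convex polynomial constraints has $2^{\Omega(n)}$ variables and constraints in total, regardless of its degrees and its real coefficients.

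### 4.3 Path constraints

Tightness at the root alone can already be expensive. Carstensen [4] (see also [15]) constructed acyclic digraphs on $\nu$ nodes, with arc lengths $c_e-\lambda\alpha_e$, in which the length of the shortest source–sink path has $\nu^{\Omega(\log\nu)}$ breakpoints as a function of $\lambda$.

Subdivide arcs so that all source–sink paths have equally many. This leaves $n\le\nu^3$ arcs. By adding a constant to all $\alpha_e$ and shifting $\lambda$, we may assume that $\alpha>0$ and that all breakpoints lie in $(0,M^2)$ for some $M$. Let $U$ be the unit flow polytope and use (18), so that $\lambda=y^2/4$.

Now perturb $(a,c)$ slightly to generic values. The number of breakpoints does not decrease: at a fixed $\lambda$ inside each original piece, the new optimal paths are among the old ones, so their slopes remain distinct. Each breakpoint gives a curved exchange of the root with $\lambda=\theta_\delta$, and distinct breakpoints give distinct directions. By Theorem 2 with $\mathcal F=\{U\}$, every faithfully convex program that is tight at the root has $n^{\Omega(\log n)}$ coefficients.

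### 4.4 The cost of removing one cone

Lemma 4 also separates conic from convex quadratic formulations in a purely continuous setting.

**Corollary 3** *For every $K\ge2$ there is a univariate convex piecewise-quadratic function $\zeta$ that is the value function of a program with one three-dimensional second-order cone and $O(K)$ rational nonzeros. It is also the value function of a convex quadratic program with $O(2^K)$ nonzeros. Every faithfully convex program whose value function is attained and equals $\zeta$ has $\Omega(2^K/K^2)$ coefficients.*

*Proof* Let $m=2^K$. Consider one block (12) with $T=\{0,m\}$, $H=m$ and $u=1$. In the notation of Theorem 1, $\sigma_K=\operatorname{dist}(\xi,\mathbb Z)$. By (14) for integer $\xi$, and by the feasible point constructed after (15), the minimum of $\sum_k\ell_k$ for given $p\in[0,m]$ is
$$\phi(p)=p^2-\operatorname{dist}(p,\mathbb Z)^2=\max\{\,2jp-j^2:j=0,\dots,m\,\}.$$

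Define $\zeta(d)=\min\{d^2/p+\phi(p):0\le p\le m\}$, which needs one rotated cone. Its conjugate is $\phi^*(y^2/4)$, and $\phi^*$ is piecewise affine with kinks at $0,2,\dots,2m$. So $\zeta$ is piecewise quadratic with $O(m)$ pieces, and has affine pieces of slope $\sqrt{8j}$ for $j=1,\dots,m$. These lie in $[0,2m^2]$, and we restrict $\zeta$ to that interval.

Using one variable for each piece [7, Lemma 1] gives the quadratic program. The slopes include $4\sqrt P$ for every prime $P\le m/2$, so Lemma 4 gives the lower bound. □

## 5 Conclusions

For separable quadratic costs, one coupling constraint and nondegenerate data, the Project&Lift idea of [7] can be made exact under any integral linking constraints. No quadratic term or integer variable has to be added. What grows is the number of translations, which follows the edge directions of the linking polytope. For almost all data this growth is unavoidable, up to polynomial factors, in every formulation built from strictly convex functions of linear forms. The cones of the PR compute the required square roots implicitly, and such a formulation has to store nearly all of them.

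These results concern exact equality of bounds. We have made no computational experiments and claim nothing about running times. Three questions remain open: whether the logarithm in Theorem 2 can be removed, whether the term $n\log\kappa$ in Theorem 1 is necessary, and what the right size is when Property 1 fails.

## Appendix

*Proof of Lemma 1* Split $\mathbb R$ at the breakpoints of the $g_i$, $i\in\operatorname{supp}\delta$, and at the vertices of the parabolas that make up $G_\delta$. On each resulting closed interval, $G_\delta$ is a monotone polynomial of degree at most two. There are two cases.

a. The interval contains a zero $y_0$. Then $G_\delta(y)=(y-y_0)\big(G_\delta'(y)+G_\delta'(y_0)\big)/2$ on it, and the two derivatives do not have opposite signs. Hence $|G_\delta(y)|\ge|y-y_0|\,|G_\delta'(y_0)|/2$. The number $G_\delta'(y_0)^2$ is the discriminant of the polynomial, and it is nonzero by Property 1.

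b. The interval contains no zero. Then $|G_\delta|$ attains its minimum over the interval at a finite endpoint, and this minimum is positive.

There are finitely many directions, intervals and zeros, so a suitable $\eta$ exists.

For rational data, the polynomials, endpoints, endpoint values and discriminants have $O(sL)$ bits. The nonzero ones among these numbers are therefore at least $2^{-O(sL)}$ in absolute value. Any two distinct zeros are roots of a nonzero integer polynomial of degree at most four with coefficients of $O(sL)$ bits. By the standard root separation bound, they are at least $2^{-O(sL)}$ apart. □

*Proof of Lemma 5* For nonzero $\delta\in\{0,\pm1\}^n$ we have $1\le|\delta^T\alpha|<2^{n+1}$ and $|\delta^Tr|\le3nX=M/2$. Hence
$$\theta_\delta=M-\delta^Tr/\delta^T\alpha\in[M/2,\,3M/2],$$
which proves the first claim for every choice of $r$. For large $C$ we also have $2^{n+1}<\sqrt X$, and the nonzero integer $m_\delta=\delta^Tc$ satisfies $|m_\delta|\le2^{n+1}M\le X^{3/2}$.

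Choose the $r_i$ independently and uniformly among the $X$ integers in $(2X,3X]$. Call a prime $P\in(\sqrt X,X/2]$ *private to* $\delta\in\Delta$ if it divides $m_\delta$ exactly once and divides no other $m_{\delta'}$ with $\delta'\in\Delta$.

Each $r_i$ falls in a given class modulo $P$ with probability between $1/(2P)$ and $2/P$. It falls in a given class modulo $P^2$ with probability at most $1/X$. Two distinct vectors of $\Delta$ have a $2\times2$ minor equal to $\pm1$ or $\pm2$, which is invertible modulo $P$. Conditioning on all but one or two of the $r_i$, we obtain
$$\Pr[P\mid m_\delta]\ge\frac1{2P},\qquad\Pr[P^2\mid m_\delta]\le\frac1X,\qquad\Pr[P\mid m_\delta\text{ and }P\mid m_{\delta'}]\le\frac4{P^2}.$$

The expected number of primes private to $\delta$ is thus at least
$$\sum_{\sqrt X<P\le X/2}\Big(\frac1{2P}-\frac1X-\frac{4\cdot3^n}{P^2}\Big).$$
Mertens' theorem states that $\sum_{P\le x}1/P-\ln\ln x$ converges, and Chebyshev's estimate states that there are $\Theta(x/\ln x)$ primes up to $x$ [11]. So the sum tends to $(\ln2)/2>1/3$ as $C\to\infty$, uniformly in $n$. Fix $C$ so that it exceeds $1/3$.

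Since $|m_\delta|\le X^{3/2}$, at most two primes are private to $\delta$. Hence $\delta$ has a private prime with probability at least $1/6$. For some choice of $r$, the set $\Delta'$ of vectors with a private prime therefore has at least $|\Delta|/6$ elements.

A private prime exceeds every $|\delta'^T\alpha|$. Consequently, in a product of the $\theta_\delta$ over a nonempty subset of $\Delta'$, a prime private to any one factor has exponent one. No such product is a rational square. □
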